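# Uncoupled Learners Can Find Local Nash Equilibria of General-Sum Games at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In uncoupled learning, each player of a game adapts using only its own gradients. Optimal convergence rates are known for important zero-sum games. In general-sum games, however, gradient methods can be repelled by Nash equilibria and attracted to other stationary points. We determine the local complexity of smooth uncoupled learning in these games. With $N$ players and a game Jacobian of condition number $\kappa$, reducing the error by a factor $\epsilon$ takes $\widetilde\Theta(\kappa^N\log(1/\epsilon))$ rounds. The upper bound is attained by one linear rule, fixed before the game is chosen, whose cost is polynomial in the dimension for fixed $N$. The same rule can be made unstable at stationary points where some player has negative curvature. The lower bound allows unlimited memory, time dependence and randomization.

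## 1 Introduction

Many learning systems consist of several players, each minimizing its own loss. Let $x=(x_1,\dots,x_N)$ be their joint strategy and let $F_i(x)$ be the gradient of the $i$-th loss with respect to $x_i$. We call a learning rule *uncoupled* if player $i$ sees only its own strategies and the values of $F_i$. Gradient play, momentum, extragradient and optimistic gradient descent are all uncoupled.

Near a stationary point $x^*$, learning is governed by the Jacobian $A\doteq DF(x^*)$. Let $\kappa$ be the ratio of its extreme singular values. In bilinear zero-sum games, the optimal number of rounds is $\Theta(\kappa\log(1/\epsilon))$, and uncoupled rules attain it (Azizian et al., 2020; Shugart and Altschuler, 2025).

General-sum games are harder, because the eigenvalues of $A$ can surround the origin. Gradient play then avoids some strict local Nash equilibria (Mazumdar et al., 2020). The usual remedy is to move along $-A^\top F$ (Mescheder et al., 2017), but this vector involves the losses of the other players. Toonsi and Shamma (2023, 2025) show that uncoupled dynamics with memory can stabilize any one regular completely mixed equilibrium. Their dynamics are designed for the game, and they prove that no single member of their time-invariant class works for all games.

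We study three questions about rules that are fixed before the game is chosen.

- **(Q1)** How quickly can one uncoupled rule learn every equilibrium of condition number at most $\kappa$?
- **(Q2)** Does being uncoupled force a slower rate?
- **(Q3)** Can such a rule distinguish Nash equilibria from other stationary points?

Our three contributions answer them in turn.

First, we construct a linear uncoupled rule that halves the error in $\widetilde O(\kappa^N)$ rounds. We assume nothing about monotonicity, the location of the eigenvalues, or which players interact. The exponent is the number of players, whatever the dimensions of their strategies.

Second, we prove that every smooth uncoupled rule needs $\Omega(\kappa^N\log(1/\epsilon))$ rounds for fixed $N$. This holds even in quadratic games with a unique Nash equilibrium. Thus **the optimal exponent of the condition number is exactly the number of players**. Players who pool their gradients need only $\widetilde O(\kappa)$ rounds, so the answer to (Q2) is yes.

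Third, we answer (Q3) affirmatively at the same cost. The resulting rule attracts at local Nash equilibria and is unstable where some player has curvature at most $-1/\kappa$. Mazumdar et al. (2019) obtained such a separation for two-player zero-sum games, using Jacobian-vector products. Ours holds in general-sum games and uses only each player's own gradients.

## 2 Related Works

Question (Q1) belongs to the study of uncoupled dynamics. Hart and Mas-Colell (2003) proved an impossibility theorem for time-invariant dynamics without memory. Shamma and Arslan (2005) showed that memory overcomes their example. The closest results to ours are those of Toonsi and Shamma (2023, 2025) described above. Random search can reach equilibria of finite games (Foster and Young, 2006; Germano and Lugosi, 2007), but it is not a smooth gradient rule. Shugart and Altschuler (2025) make gradient descent-ascent converge in convex-concave problems through a preset schedule. None of these works gives a rate in terms of $\kappa$ for general-sum games.

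Two ideas in our construction come from control theory. Decentralized controllers can signal through the system they control (Kobayashi et al., 1978), and periodic controllers can escape obstructions to time-invariant ones (Anderson and Moore, 1981; Khargonekar et al., 1985). We also use the splitting of Peaceman and Rachford (1955), nested in the manner of gradient sliding (Lan, 2016), and a variant of matrix balancing (Osborne, 1960).

Question (Q2) concerns lower bounds. Reducing methods with preset coefficients to polynomial approximation is an established technique (Arjevani and Shamir, 2016; Golowich et al., 2020). Our additional observation is that uncoupled rules produce only polynomials whose monomials are walks among the players. Hart and Mansour (2010) prove communication lower bounds that are exponential in the number of players, for games with exponentially large payoff tables. Our hard games have only $N$ unknown parameters.

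Question (Q3) has been studied through corrections to the gradient field, including symplectic gradient adjustment (Balduzzi et al., 2018) and local symplectic surgery (Mazumdar et al., 2019). The latter removes the interaction blocks from the linearized dynamics of a zero-sum game. Our rule has a similar effect in general-sum games. It amplifies negative curvature through gradient differences, as Xu et al. (2018) do in minimization.

## 3 Background

**Differentiable Games.** Player $i$ chooses $x_i\in\mathbb R^{d_i}$ and has a $C^2$ loss $f_i(x)$. We write $d\doteq\sum_i d_i\ge2$ and $F_i\doteq\nabla_{x_i}f_i$. A point $x^*$ is *stationary* if $F(x^*)=0$. Its Jacobian $A$ has blocks $A_{ij}\in\mathbb R^{d_i\times d_j}$. The symmetric matrix
$$H\doteq\operatorname{diag}(A_{11},\dots,A_{NN})$$
collects the players' own Hessians. A *local Nash equilibrium* is a point where each $x_i^*$ locally minimizes $f_i(\cdot,x^*_{-i})$. Such a point is stationary and has $H\succeq0$. Conversely, every stationary point with $H\succ0$ is a local Nash equilibrium.

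Norms are Euclidean or spectral. For $\kappa\ge2$, let
$$\mathcal A_\kappa\doteq\{A\in\mathbb R^{d\times d}:\ \|A\|\le1,\ \|A^{-1}\|\le\kappa\}.$$

**Smooth Uncoupled Rules.** In each round the players play one joint strategy and observe their own gradients. A *rule* has the form
$$x_i^{t+1}=g_i^t\big(x_i^0,F_i(x^0),\dots,F_i(x^t)\big).\tag{1}$$
We require $g_i^t(x_i,0,\dots,0)=x_i$, so a player who has seen only zero gradients stays in place. We also require $g_i^t$ to be differentiable at these points. The maps may depend on $\kappa$ and the dimensions, but not on the game. The rule is *linear* if
$$x_i^{t+1}=x_i^0+\sum_{s\le t}C_i^{t,s}F_i(x^s)\tag{2}$$
for fixed matrices $C_i^{t,s}$. Form (2) includes gradient play, momentum, extragradient and optimism, with arbitrary signed step sizes. Form (1) also includes Adam with a positive constant in its denominator.

We measure progress at a stationary point by
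$$J_T\doteq\frac{\partial x^T}{\partial x^0}\Big|_{x^0=x^*}.$$
Suppose $\|J_T\|\le1/2$ and the rule is restarted every $T$ rounds. Then play converges linearly to $x^*$ from a neighborhood of $x^*$. For a linear rule in a quadratic game, it converges from every initial point.

## 4 Uncoupled Learners Can Converge in $\widetilde O(\kappa^N)$ Rounds

We begin with (Q1).

**Theorem 1 (Upper bound).** *For every $N\ge1$ there is a constant $C$ with the following property. For all $d_1,\dots,d_N$ and $\kappa\ge2$, there are a linear rule and an integer*
$$T\le(d\log_2\kappa)^C\,\kappa^N$$
*such that $\|J_T\|\le1/2$ at every zero of every $C^1$ field $F$ whose Jacobian there lies in $\mathcal A_\kappa$.*

Appendix A.1 gives the proof, which we outline here.

If player $j$ displaces its strategy by a stored vector $y$, then player $i$ sees its gradient change by $A_{ij}y$, to first order. Stored numbers can therefore be passed along walks among the players, picking up entries of $A$ on the way.

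To apply $A^\top$, the players must send a number against the direction of an edge. They send it around the rest of a cycle and cancel the unwanted factors with a polynomial in the cycle's weight. Relevant cycles can have weight about $\kappa^{-N}$, so this polynomial can have degree about $\kappa^N$.

Two difficulties remain. The first is that a linear solver uses $A^\top$ about $\kappa$ times, which would cost $\kappa^{N+1}$ in total. We show that a block of size $s$ can be transposed in $\widetilde O(\kappa^{N-1}/s)$ rounds and is needed only $\widetilde O(\kappa s)$ times.

The second is that the sizes of the blocks are unknown. The rule therefore runs through a fixed list of guesses $\gamma$, each defining a preconditioner $R_\gamma$. Polynomial tests ensure that wrong guesses do little harm, and one right guess outweighs them all.

> **Algorithm 1: One period of the rule**
>
> For each guess $\gamma$, in a fixed order, repeat $K$ times:
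> 1. Observe $F(x)$ at the current base point $x$.
> 2. Compute $R_\gamma F(x)$ through displacements around $x$.
> 3. Set $x\leftarrow x-R_\gamma F(x)$.

The case $N=1$ describes players who pool their gradients, and gives $\widetilde O(\kappa)$ rounds. Theorem 1 also applies to regular completely mixed equilibria of finite games, in affine coordinates on the simplices. After a common rescaling of the gradients, any finite family of such equilibria is learned by one periodic rule. The obstruction of Toonsi and Shamma (2025) therefore does not extend to periodic rules.

## 5 Uncoupled Learners Cannot Converge Faster

We now answer (Q2). The hard games place the players on a ring. Write $x_i=(y_i,z_i)$ with $y_i\in\mathbb R$, where $z_i$ may be empty, and set
$$f_i(x)\doteq\frac{y_i^2}{2\kappa}+c_i\,y_iy_{i+1}+\frac{\|z_i\|^2}{2},\qquad |c_1|=\dots=|c_N|\in\Big[\frac2\kappa,\,1-\frac1\kappa\Big],\tag{3}$$
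with indices taken modulo $N$. On the $y$ coordinates, $A$ is $I/\kappa$ plus $|c_1|$ times an orthogonal matrix. Hence $A\in\mathcal A_\kappa$. Each loss is strongly convex in its player's strategy, and the origin is the unique Nash equilibrium.

**Theorem 2 (Lower bound).** *Let $N\ge2$, $\kappa\ge5$ and $0<\epsilon<1/2$. If a rule (1) has $\|J_T\|\le\epsilon$ in every game (3), then*
$$T\ge\frac N2\Big(\frac{\kappa-1}{2}\Big)^N\ln\frac1{2\epsilon}.$$
*The same bound holds for a randomly drawn rule with $\mathbb E\|J_T\|\le\epsilon$ in every game (3).*

Appendix A.2 gives the proof. Repeating the rule of Theorem 1 now gives matching exponents.

**Corollary 1 (Optimal exponent).** *Under the conditions of Theorem 2, let $\mathcal T$ be the least $T$ for which some rule has $\|J_T\|\le\epsilon$ at every local Nash equilibrium with $A\in\mathcal A_\kappa$. Then*
$$\frac N2\Big(\frac{\kappa-1}{2}\Big)^N\ln\frac1{2\epsilon}\ \le\ \mathcal T\ \le\ (d\log_2\kappa)^C\kappa^N\Big\lceil\log_2\frac1\epsilon\Big\rceil.$$
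*In particular, $\log\mathcal T/\log\kappa\to N$ as $\kappa\to\infty$ with the other parameters fixed.*

## 6 Uncoupled Learners Can Reject Non-Nash Points

The rule of Theorem 1 attracts at every well-conditioned stationary point. To answer (Q3), we add a phase in which each player tests its own curvature.

**Theorem 3 (Nash selection).** *For every $\nu\in(0,1]$ there are a linear rule and an integer*
$$T\le(d\log_2\kappa)^C\kappa^N+N\lceil4/\nu\rceil,$$
*with $C$ depending only on $N$, such that the following hold at every stationary point with $A\in\mathcal A_\kappa$.*

1. *If $H\succeq0$, then $\|J_T\|\le1/2$. This covers every local Nash equilibrium.*
2. *If $\lambda_{\min}(H)\le-\nu$, then $J_T$ has an eigenvalue of modulus greater than $2$.*

Appendix A.3 gives the proof. In the second case, the point is an unstable fixed point of the restarted rule. If the game is also quadratic, play diverges from almost every initial point. Any margin $\nu\ge\kappa^{-N}$ leaves the optimal exponent unchanged.

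## 7 Conclusion

Smooth uncoupled learning in $N$-player general-sum games has local complexity $\widetilde\Theta(\kappa^N\log(1/\epsilon))$. A linear rule with preset coefficients attains this rate and can also reject stationary points with negative own curvature.

These results have several limitations. First, outside quadratic games they are local. We neither bound the basins of attraction nor exclude other attractors. Second, the rule needs exact gradients, a common clock, and bounds on the singular values of $A$. Third, the factor $(d\log_2\kappa)^C$ is large, so the rule is not a practical algorithm. Fourth, the lower bound uses differentiability at rest and does not cover rules that divide one observed gradient by another, such as quasi-Newton methods.

## References

- B. Anderson and J. Moore (1981). Time-varying feedback laws for decentralized control. *IEEE Trans. Automatic Control*.
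- Y. Arjevani and O. Shamir (2016). On the iteration complexity of oblivious first-order optimization algorithms. *ICML*.
- W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
- D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel (2018). The mechanics of n-player differentiable games. *ICML*.
- D. Foster and H. P. Young (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*.
- F. Germano and G. Lugosi (2007). Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*.
- N. Golowich, S. Pattathil and C. Daskalakis (2020). Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*.
- S. Hart and Y. Mansour (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*.
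- S. Hart and A. Mas-Colell (2003). Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*.
- P. Khargonekar, K. Poolla and A. Tannenbaum (1985). Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automatic Control*.
- H. Kobayashi, H. Hanafusa and T. Yoshikawa (1978). Controllability under decentralized information structure. *IEEE Trans. Automatic Control*.
- G. Lan (2016). Gradient sliding for composite optimization. *Mathematical Programming*.
- E. Mazumdar, M. I. Jordan and S. S. Sastry (2019). On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games. arXiv:1901.00838.
- E. Mazumdar, L. Ratliff and S. S. Sastry (2020). On gradient-based learning in continuous games. *SIAM J. Mathematics of Data Science*.
- L. Mescheder, S. Nowozin and A. Geiger (2017). The numerics of GANs. *NeurIPS*.
- E. Osborne (1960). On pre-conditioning of matrices. *Journal of the ACM*.
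- D. Peaceman and H. Rachford (1955). The numerical solution of parabolic and elliptic differential equations. *J. SIAM*.
- T. Ransford (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.
- J. Shamma and G. Arslan (2005). Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Trans. Automatic Control*.
- H. Shugart and J. Altschuler (2025). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
- S. Toonsi and J. Shamma (2023). Higher-order uncoupled dynamics do not lead to Nash equilibrium, except when they do. *NeurIPS*.
- S. Toonsi and J. Shamma (2025). Higher-order uncoupled learning dynamics and Nash equilibrium. arXiv:2506.10874.
- Y. Xu, R. Jin and T. Yang (2018). First-order stochastic algorithms for escaping from saddle points in almost linear time. *NeurIPS*.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

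**Preliminaries.** We need two lemmas. The first is a standard construction of threshold polynomials, with additional control near zero.

**Lemma A.1.** *For $t>0$ and $\eta\in(0,1/2)$ there is a polynomial $\psi_t:[-1,1]\to[0,1]$ such that, on $[-1,1]$,*
$$\psi_t(u)\le\eta|u|^3\ \text{ if }|u|\le t,\qquad \psi_t(u)\ge1-\eta\ \text{ if }|u|\ge2t.$$
*It is zero for $t\ge1$ and has degree $O(t^{-1}\log(2/(t\eta)))$ for $t<1$. In particular, $u^3$ divides $\psi_t$.*

*Proof.* Let $t<1$. Take the piecewise linear function that is $0$ on $|u|\le t$ and $1$ on $|u|\ge2t$. It is $t^{-1}$-Lipschitz, so Jackson's theorem gives a polynomial $p$ of degree $O(1/t)$ within $0.02$ of it on $[-1,1]$.

Set $r\doteq(p-p(0))/1.04$. Then $|r|\le1$ throughout, $|r|\le0.04$ on $|u|\le t$, and $r\ge0.92$ on $|u|\ge2t$. Markov's inequality for derivatives of polynomials gives $|r(u)|=O(|u|/t^2)$. Define
$$\psi_t(u)\doteq\Pr\big[\operatorname{Bin}(m,r(u)^2)>m/2\big].$$
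On $|u|\le t$ we have $\psi_t\le(2|r|)^m\le0.08^{m-3}\,O(|u|^3/t^6)$. On $|u|\ge2t$, Hoeffding's inequality gives $1-\psi_t\le e^{-m/5}$. So $m=O(\log(2/(t\eta)))$ suffices. ∎

The second lemma solves a linear system while rarely using its small terms.

**Lemma A.2.** *Let $\lambda_1\ge\dots\ge\lambda_m>0$, $\mu>0$ and $\eta\in(0,1/2)$. There is a fixed sequence of linear combinations and multiplications by $\Omega_1,\dots,\Omega_m$ with the following property. For all skew-symmetric $\Omega_k$ with $\|\Omega_k\|\le\lambda_k$, it applies to its input a matrix within $\eta$ of $\mu(\mu I+\sum_k\Omega_k)^{-1}$. The number of multiplications by $\Omega_k$ is at most*
$$\Big(1+\frac{\lambda_k}{\mu}\Big)\Big(C_m\log\frac{2+\lambda_1/\mu}{\eta}\Big)^{m+1},$$
*where $C_m$ depends only on $m$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Put
$$P\doteq\sum_{k<m}\Omega_k,\qquad Q\doteq\mu I+\Omega_m,\qquad\lambda\doteq4\max(\lambda_m,\mu).$$
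The matrices $J_P\doteq\lambda(\lambda I+P)^{-1}$ and $J_Q\doteq\lambda(\lambda I+Q)^{-1}$ have norm at most $1$. Let $U\doteq(2J_P-I)(2J_Q-I)$. Its first factor is orthogonal. Its second is normal, and its eigenvalues have squared modulus
$$\frac{(\lambda-\mu)^2+\omega^2}{(\lambda+\mu)^2+\omega^2}\le1-\frac{2\mu}{\lambda},\qquad|\omega|\le\lambda_m.$$
Hence $\|U\|\le1-\mu/\lambda$. The identity $(\lambda I+P)(\lambda I+Q)-(\lambda I-P)(\lambda I-Q)=2\lambda(P+Q)$ gives
$$\mu(P+Q)^{-1}=\frac{2\mu}{\lambda}\,J_Q\sum_{r\ge0}U^r\,J_P.$$

Keeping $n\doteq\lceil(\lambda/\mu)\ln(4/\eta)\rceil$ terms causes error at most $\eta/2$ and needs $O(n)$ applications of $J_P$ and $J_Q$. All exact factors have norm at most $1$. So approximating $J_P$ and $J_Q$ within $\eta'\doteq\eta/(100n^2)$ adds error at most $\eta/2$.

We approximate $J_P$ by the induction hypothesis, with $\lambda$ in place of $\mu$. Since $\|Q\|\le\lambda/2$, we approximate $J_Q$ by $O(\log(1/\eta'))$ terms of its Neumann series. The counts follow from $\lambda/\mu\le4(1+\lambda_m/\mu)$ and $(\lambda/\mu)(1+\lambda_k/\lambda)\le5(1+\lambda_k/\mu)$. ∎

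We now prove the theorem.

**Reductions and parameters.** For a linear rule, the chain rule shows that $J_T$ is a polynomial in the entries of $A$ alone. We may therefore take $F(x)=A(x-x^*)$. Since $\mathcal A_\kappa$ is the closure of its interior, we may also assume that no entry of $A$ is zero.

We write $C$ for constants that depend only on $N$. Let $L\doteq d\log_2\kappa\ge2$, and set
$$\mu\doteq\frac{2^{-N-4}}{d\kappa},\qquad\delta\doteq2^{-\lceil\log_2(\kappa L^{C_1})\rceil},\qquad K\doteq\lceil L^{C_2}\rceil,\qquad\eta\doteq2^{-L^{C_3}}.$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order. The symbol $\mathsf P$ denotes a bound of the form $(d\kappa)^C$ whose exponent does not depend on $C_2$ or $C_3$. Both $C$ and $\mathsf P$ may change from line to line.

**Probes.** Suppose $F$ has been observed at a base point $x$. In a *probe*, player $j$ plays $x_j+y$ for a stored vector $y$, while the others play their base strategies. By subtraction, each player $i$ obtains $A_{ij}y$. A probe costs one round. Fixed linear combinations of a player's stored numbers are free. Any fixed sequence of these operations and of moves by stored vectors is a rule of the form (2).

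**Cycles.** Consider the complete directed graph on the players, including loops. The edge $e=(j\to i)$ carries the block $A_e\doteq A_{ij}$. We write $|A_e|\le1$ for the largest absolute value of its entries. A *cycle* is always simple and directed, and loops count as cycles.

A *sample* of a cycle $\sigma$ is a product of one entry from each of its blocks. There are at most $d^{2N}$ samples, and the largest has absolute value $|A|_\sigma\doteq\prod_{e\in\sigma}|A_e|$. A player on $\sigma$ can multiply a stored number by a sample by passing it around $\sigma$. By Horner's rule, it can multiply by a degree-$m$ polynomial of that sample in at most $Nm$ rounds.

**Guesses.** A *guess* $\gamma$ consists of:

- an edge set $G$ that is a union of cycles and covers all players;
- a scale $s_e\in\{\delta,2\delta,4\delta,\dots,1\}$ for each $e\in G$;
- a position in the block $A_e$ for each $e\in G$, whose entry we denote by $a_e$.

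We set $s_e\doteq\delta$ for $e\notin G$, and write $s_\sigma$ and $a_\sigma$ for products along a cycle. The number of guesses is
$$\Gamma\le\big(1+d^2(1+\log_2(1/\delta))\big)^{N^2}.\tag{4}$$
For $\ell\in\{0,1,2\}$, a cycle $\sigma$ *fits at level $\ell$* if
$$|A|_\sigma\le2^\ell s_\sigma\quad\text{and, when }\sigma\subseteq G,\quad|a_\sigma|\ge2^{-N-\ell}s_\sigma.$$

**Scaled coordinates.** In each connected component $S$ of $G$, fix a spanning tree that maximizes the total scale, ignoring directions. Define nonzero weights $w_i$, up to a common factor on $S$, by
$$w_i=(a_e/s_e)\,w_j\qquad\text{for each tree edge }e=(j\to i).$$
Let $W_S\doteq\operatorname{diag}(w_iI_{d_i})_{i\in S}$ and $B_e\doteq A_e\,w_j/w_i$. Let $B_S$ be the matrix on the coordinates of $S$ with blocks $B_e$ for $e\in G$ and zero blocks elsewhere. The weights depend on $A$ and are not known to the players.

**Claim 1.** *For some guess, all cycles fit at level $0$, and $\sigma_{\min}(B_S)\ge4\mu$ for every component $S$.*

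For $\omega\in(0,\infty)^N$ and $e=(j\to i)$, put $\beta_e\doteq|A_e|\omega_j/\omega_i$. Minimize
$$\sum_e\max\{0,\log(\beta_e/\delta)\}\quad\text{subject to}\quad\beta_e\le\max\{|A_e|,\delta\}\ \text{ for all }e.$$
This is a feasible linear program in $\log\omega$ whose objective is bounded below, so a minimizer exists. Let $G$ be the union of the cycles on which $\beta\ge\delta$.

Every $e=(j\to i)\notin G$ has $\beta_e\le\delta$. Otherwise, consider the players reachable from $i$ along edges with $\beta\ge\delta$. This set excludes $j$. Multiply $\omega$ on it by a factor slightly above $1$. The values on entering edges, including $e$, decrease, and those on leaving edges stay below $\delta$. This preserves feasibility and lowers the objective, a contradiction.

Obtain $A'$ from $A$ by deleting the blocks with $|A_e|\le\delta$. Then $\|A-A'\|\le d\delta\le1/(2\kappa)$, so $\|A'^{-1}\|\le2\kappa$. The inverse is a polynomial in $A'$. Its block $(i,j)$ therefore vanishes unless $i=j$ or a path of retained edges leads from $j$ to $i$. In either case the constraints give $\omega_j\le\omega_i$. With $D\doteq\operatorname{diag}(\omega_iI_{d_i})$, it follows that
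$$\|D^{-1}A'^{-1}D\|\le\|A'^{-1}\|_F\le2\sqrt d\,\kappa.$$

Let $B^*$ be $D^{-1}AD$ with the blocks outside $G$ deleted. It differs from $D^{-1}A'D$ by at most $\delta$ in each entry. Hence $\sigma_{\min}(B^*)\ge1/(4d\kappa)$. In particular, $G$ covers all players.

For $e\in G$, let $a_e$ be an entry of largest absolute value, and choose $s_e$ with $s_e/2<\beta_e\le s_e$. The factors $\omega$ cancel around cycles, so every cycle fits at level $0$. The ratio $|w_i|/\omega_i$ changes by a factor of at most $2$ across a tree edge. Thus $B_S$ is conjugate to the corresponding diagonal block of $B^*$ by a matrix of condition number at most $2^N$. This proves the claim.

**Cheap cycles.** Fix any guess and an edge $e=(j\to i)\in G$. Let $\pi_e\in\{0,\pm1\}^G$ be the signed indicator of the tree path from $i$ to $j$, so that
$$w_j/w_i=\prod_f(a_f/s_f)^{\pi_e(f)}.\tag{5}$$
Since the tree is maximal, every edge $f$ on this path has $s_f\ge s_e$. The vector $z_e\doteq\mathbf 1_e+\pi_e$ is a circulation, meaning that inflow equals outflow at each player.

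Call a cycle $\sigma\subseteq G$ *$e$-cheap* if $s_\sigma\ge s_e\delta^{N-1}$. This holds whenever $\sigma$ has fewer than $N$ edges, and whenever it contains an edge of scale at least $s_e$. In the union of the $e$-cheap cycles, take the connected component containing $e$, and let $\mathcal C_e$ be the set of $e$-cheap cycles in it. Every edge of $G$ lies on a cycle of $G$, so $\mathcal C_e$ covers $e$ and its tree path.

**Claim 2.** *The vector $z_e$ is a linear combination of $\{\mathbf 1_\sigma:\sigma\in\mathcal C_e\}$ with coefficients bounded by $C$.*

Let $\Lambda$ be a linear functional that vanishes on all $e$-cheap cycles. We show that $\Lambda(z_e)=0$, using the fact that a nonnegative integer circulation is a sum of cycles.

Suppose first that $\Lambda$ vanishes on every cycle of $G$. Adding to $z_e$ a cycle through each of its negative edges gives a nonnegative circulation. Hence $\Lambda(z_e)=0$.

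Otherwise, after a change of sign, $\Lambda(\mathbf 1_h)>0$ for some cycle $h\subseteq G$. This cycle is not $e$-cheap, so it visits all $N$ players. For $f\in\operatorname{supp}z_e$, let $\sigma_f$ consist of $f$ and the arc of $h$ from the head of $f$ to its tail. Each $\sigma_f$ is $e$-cheap. Both vectors
$$\pm z_e+\sum_{f\in\operatorname{supp}z_e}\mathbf 1_{\sigma_f}$$
are nonnegative circulations supported on $h\cup\operatorname{supp}z_e$. A cycle in this edge set either equals $h$ or contains an edge of $\operatorname{supp}z_e$, in which case it is $e$-cheap. Hence $\pm\Lambda(z_e)\ge0$.

So $z_e$ lies in the span of the $e$-cheap cycles. Restricting to the component of $e$ leaves only cycles in $\mathcal C_e$. For fixed $N$ there are finitely many pairs $(z_e,\mathcal C_e)$, which bounds the coefficients.

**Tests.** For $\ell\in\{1,2\}$ and any cycle $\sigma$, define
$$\tau_\sigma^{(\ell)}\doteq\prod_{\text{samples }p\text{ of }\sigma}\big(1-\psi_{2^{\ell-1}s_\sigma}(p)\big)\times\begin{cases}\psi_{2^{-N-\ell}s_\sigma}(a_\sigma),&\sigma\subseteq G,\\1,&\text{otherwise.}\end{cases}$$
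These polynomials take values in $[0,1]$. Lemma A.1 gives four further properties.

- **(T1)** If $\sigma$ fits at level $\ell-1$, then $\tau_\sigma^{(\ell)}\ge1-\eta\mathsf P$.
- **(T2)** If $\sigma$ does not fit at level $\ell$, then $\tau_\sigma^{(\ell)}\le\eta$.
- **(T3)** If $\sigma\subseteq G$, then $\tau_\sigma^{(\ell)}\le\mathsf P|a_\sigma|^3$. If in addition $\sigma$ does not fit at level $\ell$, then $\tau_\sigma^{(\ell)}\le\eta\mathsf P|a_\sigma|^3$.
- **(T4)** A player on $\sigma$ can multiply a stored number by $\tau_\sigma^{(\ell)}$ in $L^C/s_\sigma$ rounds. For $\sigma\subseteq G$, the same holds for the polynomial $\tau_\sigma^{(\ell)}/a_\sigma^3$.

Define the masked blocks
$$m_e\doteq\prod_{\sigma\in\mathcal C_e}\tau_\sigma^{(2)},\qquad\widetilde B_e\doteq m_eB_e.$$
We say that the players of $S$ *hold* a vector $y$ if each player $i\in S$ stores $w_iy_i$.

**Claim 3.** *For every guess and every $e\in G$, we have $|\widetilde B_e|\le Cs_e$. The players can apply $\widetilde B_e$ or $\widetilde B_e^\top$ to a held vector in $L^C/(s_e\delta^{N-1})$ rounds.*

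Suppose all cycles in $\mathcal C_e$ fit at level $2$. Then $2^{-N-2}\le|a_\sigma|/s_\sigma\le4$ for each of them. By (5) and Claim 2,
$$\frac{|a_ew_j/w_i|}{s_e}=\prod_f|a_f/s_f|^{z_e(f)}\le C.$$
For a cycle $\sigma\in\mathcal C_e$ through $e$, we also have $|A_e|/|a_e|\le|A|_\sigma/|a_\sigma|\le2^{N+4}$. Thus $|B_e|\le Cs_e$.

If some cycle in $\mathcal C_e$ does not fit, (T3) gives $m_e\le\eta\mathsf P\prod_{\sigma\in\mathcal C_e}|a_\sigma|^3$. This product cancels every negative power of an $a_f$ in (5). Hence $|\widetilde B_e|\le\eta\mathsf P\le\delta\le s_e$.

To apply $\widetilde B_e^\top$ to a held vector, the players must send stored numbers from $i$ to $j$ through the matrix $m_e(w_j/w_i)^2A_e^\top$. Each entry of this matrix is a known constant times
$$\Big(a'\prod_fa_f^{2\pi_e(f)}\prod_{\sigma\in\mathcal C_e}a_\sigma^3\Big)\prod_{\sigma\in\mathcal C_e}\frac{\tau_\sigma^{(2)}}{a_\sigma^3},$$
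where $a'$ is an entry of $A_e$. The expression in parentheses is a monomial with nonnegative exponents, in which every edge covered by $\mathcal C_e$ appears. Its factors form a connected directed multigraph carrying one unit of flow from $i$ to $j$. This multigraph has an Euler trail from $i$ to $j$, which is closed if $i=j$.

The players pass the stored number along this trail. When it first reaches a player on a cycle $\sigma\in\mathcal C_e$, they apply $\tau_\sigma^{(2)}/a_\sigma^3$. All these cycles are $e$-cheap, so (T4) gives the stated cost after summing over at most $d^2$ entries.

Applying $\widetilde B_e$ means sending stored numbers from $j$ to $i$ through $m_eA_e$. The same argument works without the factors $a_f^{2\pi_e(f)}$. This proves the claim.

**The preconditioner.** For a square matrix $B$, write $B^\sharp\doteq(B^\top B+\mu^2I)^{-1}B^\top$. This is the upper right block of
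$$\Big(\mu I+\begin{bmatrix}0&-B^\top\\B&0\end{bmatrix}\Big)^{-1}.\tag{6}$$
Hence $\|B^\sharp\|\le1/\mu$, and the map $B\mapsto B^\sharp$ is $\mu^{-2}$-Lipschitz.

Let $\widetilde B_S$ be $B_S$ with each block $B_e$ replaced by $\widetilde B_e$. For $B=\widetilde B_S$, split the skew-symmetric matrix in (6) into at most $N^2$ terms, one per edge. By Claim 3, the term for $e$ has norm at most $Cds_e$. Lemma A.2, with accuracy $\eta\mu$, lets the players apply to a held vector a matrix $X_S$ with $\|X_S-\widetilde B_S^\sharp\|\le\eta$. Define
$$M_S\doteq\prod_{\sigma\text{ meeting }S}\tau_\sigma^{(1)},\qquad R_\gamma\doteq\bigoplus_SM_S\,W_SX_SW_S^{-1}.$$

**Claim 4.** *The players can compute $R_\gamma F(x)$ in $L^C\kappa^N$ rounds.*

Storing $F_S(x)$ is the same as holding $W_S^{-1}F_S(x)$. By Lemma A.2 and Claim 3, applying every $X_S$ costs at most
$$L^C\sum_{e\in G}\Big(1+\frac{s_e}{\mu}\Big)\frac1{s_e\delta^{N-1}}\ \le\ L^C\Big(\frac1{\delta^N}+\frac1{\mu\delta^{N-1}}\Big)\ \le\ L^C\kappa^N.$$

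It remains to apply $M_S$. It contains the factor $\prod_\sigma a_\sigma^3$, taken over the cycles of $G$ in $S$. This factor is the weight of a closed walk through all of $S$. Each stored number is passed along this walk, and the remaining factor of each test is applied when its cycle is first reached. Since $s_\sigma\ge\delta^N$, this costs at most $L^C\delta^{-N}\le L^C\kappa^N$.

**Claim 5.** *For every guess there is a matrix $R_\gamma^\circ$ with $\|R^\circ_\gamma\|\le\mathsf P$, $\|R_\gamma-R_\gamma^\circ\|\le\eta\mathsf P$ and*
$$\|(I-R_\gamma^\circ A)^K\|\le\mathsf PK\,e^{K/(4\Gamma)}.$$
*For the guess of Claim 1, the last bound improves to $\mathsf P\,2^{-K}$.*

Call a component *plausible* if every cycle meeting it fits at level $1$. Let $V$ be the union of the plausible components. Define $R_\gamma^\circ$ to be $M_SW_SB_S^\sharp W_S^{-1}$ on plausible components and zero on the others.

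We first control the weights on $V$. Give the edge $e$ the value $|A_e|/(2s_e)$. Every cycle inside $V$ has product at most $1$. Let $v_i$ be the largest product along a path in $V$ that ends at $i$, allowing the empty path. Then $1\le v_i\le\delta^{-N}$. Removing a cycle from a walk cannot decrease its product, so
$$|A_e|\,v_j/v_i\le2s_e\qquad\text{for every }e=(j\to i)\text{ inside }V.$$
If also $e\in G$, then $e$ lies on a cycle of $G$ with $|a_\sigma|\ge2^{-N-1}s_\sigma$. The upper bounds on the other edges of that cycle imply $|a_e|v_j/v_i\ge4^{-N}s_e$.

Thus $|w_i|/v_i$ changes by a bounded factor across each tree edge. We normalize the weights so that $w_i=v_i$ at one player of each plausible component. This changes neither $R_\gamma$ nor $R_\gamma^\circ$, and it gives
$$C^{-1}\le|w_i|\le\mathsf P\quad(i\in V),\qquad|B_e|\le Cs_e\quad(e\text{ inside }V).\tag{7}$$
Here $B_e\doteq A_ew_j/w_i$ also for edges between components, and $C$ does not depend on $C_1$. In particular, $\|R_\gamma^\circ\|\le\mathsf P$.

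We next compare $R_\gamma$ with $R_\gamma^\circ$. On a plausible component, (T1) gives $m_e\ge1-\eta\mathsf P$. Hence $\|X_S-B_S^\sharp\|\le\eta\mathsf P$, and (7) gives the required bound. On any other component, (T2) and (T3) give $M_S\le\eta\mathsf P\prod_\sigma|a_\sigma|^3$, with the product over the cycles of $G$ in $S$. This cancels the negative powers in every ratio $w_i/w_j$ within $S$. Since $\|X_S\|\le\mathsf P$, that block of $R_\gamma$ has norm at most $\eta\mathsf P$.

Finally, let $W$ equal $W_S$ on plausible components and the identity elsewhere. Listing the coordinates of $V$ first, we have
$$W^{-1}(I-R_\gamma^\circ A)W=\begin{bmatrix}Y&Z\\0&I\end{bmatrix},\qquad Y=\bigoplus_{S\subseteq V}(I-M_SB_S^\sharp B_S)-\Big(\bigoplus_{S\subseteq V}M_SB_S^\sharp\Big)E.$$
Here $\|Z\|\le\mathsf P$, and $E$ consists of the blocks $B_e$ with $e$ inside $V$ and $e\notin G$. By (7), $\|E\|\le Cd\delta$.

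The first term of $Y$ is symmetric with spectrum in $[0,1]$. The second has norm at most $Cd\delta/\mu$. By (4), $\Gamma$ is polynomial in $d$ and $\log(1/\delta)$, so a sufficiently large $C_1$ makes this norm at most $1/(4\Gamma)$. Hence $\|Y\|\le1+1/(4\Gamma)$. Taking the $K$-th power of the block triangular matrix and using (7) proves the general bound.

For the guess of Claim 1, $V$ contains all players, $M_S\ge1-\eta\mathsf P$, and $B_S^\sharp B_S\succeq\frac{16}{17}I$. Both terms of $Y$ then have norm at most $1/4$. So $\|Y\|\le1/2$, which proves the claim.

**Completing the proof.** Algorithm 1 has $J_T=\prod_\gamma(I-R_\gamma A)^K$. By Claim 5,
$$\Big\|\prod_\gamma(I-R_\gamma^\circ A)^K\Big\|\le(\mathsf PK)^\Gamma\,e^{K/4}\,2^{-K}.$$
Both $\Gamma$ and $\log\mathsf P$ are bounded by powers of $L$ that do not depend on $C_2$. A sufficiently large $C_2$ therefore makes this at most $1/4$.

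Replacing each $R_\gamma^\circ$ by $R_\gamma$ changes the product by at most $\Gamma K\eta\,\mathsf P^{\Gamma K}$. A sufficiently large $C_3$ makes this at most $1/4$ as well. Thus $\|J_T\|\le1/2$. By Claim 4, $T\le\Gamma K(1+L^C\kappa^N)\le L^C\kappa^N$. ∎

### A.2 Proof of Theorem 2

Every game (3) has its equilibrium at the origin. Differentiating (1) there, and using $g_i^t(x_i,0,\dots,0)=x_i$, gives
$$J_0=I,\qquad J_{t+1}=I+\sum_{s\le t}C^{t,s}AJ_s.\tag{8}$$
The matrices $C^{t,s}$ are block diagonal and do not depend on the game. Thus (8) defines $J_T$ as a polynomial of degree at most $T$ in $c$, for all $c\in\mathbb R^N$. By induction, $Av=0$ implies $J_Tv=v$.

**Claim 1.** *Let $p\doteq c_1\cdots c_N$. For $0\le k<N$, the entry of $J_T$ in row $y_1$ and column $y_{k+1}$ equals $c_1\cdots c_k\,q_k(p)$ for a polynomial $q_k$ of degree at most $T/N$.*

Expand (8) into products of blocks. The diagonal blocks of $A$ and of $C^{t,s}$ do not depend on $c$. The only other nonzero blocks are $A_{i,i+1}$, each of which is $c_i$ times a fixed matrix. A product contributing to block $(1,k+1)$ therefore advances $k+rN$ steps around the ring, for some integer $r\ge0$. It is a constant multiple of $c_1\cdots c_k\,p^r$, and $rN\le T$. This proves the claim.

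Put $\rho\doteq1/\kappa$, $\alpha\doteq(2\rho)^N$ and $\beta\doteq(1-\rho)^N$. Let $\mathcal E\doteq[-\beta,-\alpha]\cup[\alpha,\beta]$. Since $\kappa\ge5$ and $N\ge2$, we have $\alpha/\beta\le1/4$.

**Claim 2.** *If $q$ has degree at most $m$ and $p_0\in(-\alpha,\alpha)$, then $|q(p_0)|\le e^{2m\alpha/\beta}\max_{\mathcal E}|q|$.*

The Bernstein–Walsh inequality (Ransford, 1995, Theorem 5.5.7) states that $|q(p_0)|\le e^{mg(p_0)}\max_{\mathcal E}|q|$, where $g$ is the Green function of the complement of $\mathcal E$ with pole at infinity. The set $\mathcal E$ is the preimage of $[\alpha^2,\beta^2]$ under squaring. Hence
$$g(p_0)=\frac12\operatorname{arccosh}\frac{\beta^2+\alpha^2-2p_0^2}{\beta^2-\alpha^2}\le\frac12\ln\frac{\beta+\alpha}{\beta-\alpha}\le\frac{2\alpha}{\beta},$$
which proves the claim.

Every $p\in\mathcal E$ arises from a game (3). The assumption $\|J_T\|\le\epsilon$ therefore gives
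$$\max_{\mathcal E}|q_k|\le\epsilon\,(2\rho)^{-k}.$$
Now evaluate the polynomial $J_T$ at $c_1=\dots=c_N=-\rho$. The vector with all $y_i=1$ and all $z_i=0$ lies in the kernel of $A$, so $J_T$ fixes it. With $p_0\doteq(-\rho)^N\in(-\alpha,\alpha)$, the two claims give
$$1=\sum_{k=0}^{N-1}(-\rho)^kq_k(p_0)\le\epsilon\,e^{2T\alpha/(N\beta)}\sum_{k=0}^{N-1}2^{-k}\le2\epsilon\,e^{2T\alpha/(N\beta)}.$$
Since $\beta/\alpha=((\kappa-1)/2)^N$, this is the stated bound.

For a random rule, each coefficient of $q_k$ is a fixed linear combination of finitely many values of $q_k$ on $\mathcal E$, and is therefore integrable. The same argument then applies to $\mathbb E\,q_k$. ∎

### A.3 Proof of Theorem 3

Starting from $x$, the players repeat the rule of Theorem 1 a total of $\lceil\log_2(100d)\rceil$ times. They reach a point $x'$, and the Jacobian $J$ of the map $x\mapsto x'$ satisfies $\|J\|\le\zeta\doteq1/(100d)$. Each player stores $x_i-x_i'$ and observes its gradient at $x'$.

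Player $i$ can multiply a stored vector by $A_{ii}$ with one probe, by reading the change in its own gradient. So one multiplication by $H$ costs $N$ rounds. With $m\doteq\lceil4/\nu\rceil$, the players apply
$$Q\doteq\tfrac14(I-H)^m$$
to $x-x'$, and move to $x'+Q(x-x')$. The total number of rounds is as stated, after enlarging $C$. The resulting Jacobian is
$$J_T=J+Q(I-J)=Q+(I-Q)J.$$
Since $H$ is symmetric and $\|H\|\le\|A\|\le1$, the matrix $Q$ is positive semidefinite.

If $H\succeq0$, then $Q\preceq I/4$. Hence $\|J_T\|\le1/4+\zeta\le1/2$, which proves the first statement.

If $\lambda_{\min}(H)\le-\nu$, then $Q$ has largest eigenvalue
$$q\ge\tfrac14(1+\nu)^m\ge\tfrac14\,2^{\nu m}\ge4,$$
and $\|(I-Q)J\|\le\zeta q$. For $\theta\in[0,1]$, the Bauer–Fike theorem places all eigenvalues of $Q+\theta(I-Q)J$ in the $d$ discs of radius $\zeta q$ centered at the eigenvalues of $Q$. By continuity in $\theta$, the connected component of their union that contains $q$ also contains an eigenvalue of $J_T$. This eigenvalue has modulus at least $q(1-2d\zeta)>2$, which proves the second statement. ∎
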